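# CONVERGENCE RATES OF ALTERNATING ITERATIONS FOR THE RICCATI EQUATION WITH AN M-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration of Ivanov and Baeva, and related alternating iterations with fixed coefficient matrices, for a Riccati equation that has the sign pattern of an M-matrix and a nonnegative solution. We assume a zero initial matrix and the usual conditions for monotone convergence. The error is shown to be entrywise at most twice that of the Riccati differential equation at an explicit time. Convergence is either at least linear or of exact order $1/k$. If both shifts strictly exceed the corresponding diagonal entries, the residual after $k\ge2$ steps is entrywise at most $c\sqrt{\ln k/k}$ times the minimal solution. The constant $c$ is explicit and depends only on the shifts and on upper bounds for the diagonals. As a bound for all dimensions, this order is best possible, even for nonsingular M-matrices.

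**MSC:** 15A24, 65F45.

**keywords:** M-matrix, Riccati equation, linearized implicit iteration, convergence rate, entrywise bound.

## 1 Introduction

Transport theory and fluid models driven by Markov chains lead to the equation

$$\mathcal R(X):=XCX-XD-AX+B=0, \tag{1}$$

where $A\in\mathbf R^{m\times m}$ and $D\in\mathbf R^{n\times n}$ are Z-matrices, and $B\in\mathbf R^{m\times n}$ and $C\in\mathbf R^{n\times m}$ are nonnegative. One seeks the minimal nonnegative solution $\tilde X$. It exists, in particular, when $K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}$ is a nonsingular or an irreducible singular M-matrix [11].

Bai, Guo and Xu [1] introduced the alternately linearized implicit iteration for (1). Guan and Lu [10], Guan [9], and Ivanov and Yang [14] gave versions in which the two coefficient matrices stay fixed. Ivanov and Baeva [13] write $A=L_A-U_A$, with $L_A$ the lower triangular part of $A$, and iterate from $X^{(0)}=0$:

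$$\begin{aligned}Y^{(k)}(\gamma I+D)&=(\gamma I-A+X^{(k)}C)X^{(k)}+B,\\(\gamma I+L_A)X^{(k+1)}&=Y^{(k)}(\gamma I-D+CY^{(k)})+U_AY^{(k)}+B.\end{aligned}\tag{2}$$

Here $\gamma$ bounds the diagonals of $A$ and $D$ from above. Their Theorem 1 assumes that $\mathcal R(\hat X)\le0$ for some $\hat X\ge0$. It concludes that the residuals are nonnegative and the iterates increase to $\tilde X$, but it gives no rate.

The rate results known to us for such methods are asymptotic and concern one equation at a time. Convergence factors are estimated in [1]. For one-step splittings, Guo and Laub [12] identify the factor with a spectral radius, which equals one in the critical case. The order $1/k$ is classical for primitive critical branching processes [15], whereas decomposable ones can converge more slowly [8].

We add three conclusions to the theorem of [13], for a family of iterations containing (2). None of them requires $K$ to be irreducible or nonsingular.

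- The error obeys an explicit entrywise bound at every step.
- The error decays either at least linearly or with exact order $1/k$.
- If the shifts strictly exceed the diagonals, then $0\le\mathcal R(X^{(k)})\le c\sqrt{\ln k/k}\,\tilde X$. The constant does not depend on the dimensions, the off-diagonal data or the distance from the critical case.

The last statement is the main one. It is a counterpart of the uniform $O(1/\sqrt k)$ residual bound for averaged nonexpansive maps, due to Baillon and Bruck and extended in [4]. Theorem 2 shows that here the logarithm cannot be removed.

The proofs use the standard expansion of a least fixed point over derivation trees, see [6]. Lemma 2 adapts the argument of Chernozhukov, Chetverikov and Kato [2] for Gaussian maxima, and Theorem 2 builds an analogue of their extremal example into (1). The step specific to the Riccati equation is Lemma 3, which removes the dependence on the dimensions.

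All matrix inequalities are entrywise. A Z-matrix is a square matrix with nonpositive off-diagonal entries. It is an M-matrix if its eigenvalues have nonnegative real parts, and a nonsingular M-matrix has a nonnegative inverse. The symbol $\mathbf P$ denotes probability.

## 2 Iterative methods and properties

We consider the following iteration, started at $X^{(0)}=0$:

$$\begin{aligned}Y^{(k)}(\alpha I+L_D)&=(\alpha I-A+X^{(k)}C)X^{(k)}+X^{(k)}U_D+B,\\(\beta I+L_A)X^{(k+1)}&=Y^{(k)}(\beta I-D+CY^{(k)})+U_AY^{(k)}+B.\end{aligned}\tag{3}$$

It covers the methods of [9, 10, 14]. Iteration (2) has $\alpha=\beta=\gamma$ and $U_D=0$. Our assumptions are:

**(H1)** $B,C\ge0$, $A=L_A-U_A$ and $D=L_D-U_D$, where $L_A,L_D$ are Z-matrices and $U_A,U_D\ge0$ have zero diagonals.

**(H2)** The matrices $\alpha I+L_D$ and $\beta I+L_A$ are nonsingular M-matrices. The numbers $a,d$ satisfy $a_{ii}\le a\le\alpha$, $d_{jj}\le d\le\beta$ and $\nu:=a+d>0$.

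**(H3)** There is $\hat X\ge0$ with $\mathcal R(\hat X)\le0$.

For (2), these are the conditions used in the proof in [13]. The first part of (H2) is automatic when $A,D$ are M-matrices and $\alpha,\beta>0$.

Define the nonnegative matrices

$$A_0=\frac{aI-L_A}{\nu},\quad A_1=\frac{U_A}{\nu},\quad D_0=\frac{dI-L_D}{\nu},\quad D_1=\frac{U_D}{\nu},\quad B_0=\frac B\nu,\quad C_0=\frac C\nu,$$

and the map

$$\mathcal F(X)=X+\mathcal R(X)/\nu=(A_0+A_1)X+X(D_0+D_1)+XC_0X+B_0 .$$

For integers $t$, put

$$p_t=\frac{\alpha-a}{\alpha+d}\quad(t\text{ odd}),\qquad p_t=\frac{\beta-d}{\beta+a}\quad(t\text{ even}),\qquad s=p_1p_2\in[0,1).$$

With $Z_{2k}=X^{(k)}$ and $Z_{2k+1}=Y^{(k)}$, iteration (3) becomes

$$Z_t=p_tZ_{t-1}+(1-p_t)\begin{cases}\mathcal F(Z_{t-1})+(Z_t-Z_{t-1})D_0,&t\text{ odd},\\ \mathcal F(Z_{t-1})+A_0(Z_t-Z_{t-1}),&t\text{ even}.\end{cases}\tag{4}$$

We now regard $A_0,A_1,B_0,C_0,D_0,D_1$ as six distinct letters and define *trees* recursively. The letter $B_0$ is a tree with one node. If $T,T'$ are trees, then so are $(A_iT)$, $(TD_i)$ and $(TC_0T')$, with the new letter as root.

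The *height* of a tree is the largest number of nodes on a path from the root to a leaf. Its *word* is obtained by erasing the parentheses. Its *weight* $W(T)$ is the matrix product given by the word. Trees with the same word therefore have the same weight.

Define numbers $\varphi_T(t)$ by $\varphi_T(0)=0$ and

$$\varphi_T(t)=p_t\varphi_T(t-1)+(1-p_t)\psi_T(t),\qquad\psi_T(t)=\prod_{T'}\varphi_{T'}(t-\varepsilon),\qquad t\ge1.\tag{5}$$

The product runs over the subtrees attached to the root, and an empty product is $1$. We take $\varepsilon=0$ if the root is $D_0$ and $t$ is odd, or if the root is $A_0$ and $t$ is even. Otherwise $\varepsilon=1$.

**Lemma 1.** *Assume (H1)–(H3). Then $\tilde X=\sum_TW(T)$ is the minimal nonnegative solution of (1), and $\tilde X\le\hat X$. Moreover, for $t\ge1$,*

$$Z_t=\sum_T\varphi_T(t)W(T),\qquad 0\le\varphi_T(t-1)\le\varphi_T(t)\le\psi_T(t)\le1 .$$

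**Proof.** The trees of height at most $h$ have total weight $\mathcal F^h(0)$. This is at most $\hat X$, since $\mathcal F$ is monotone on nonnegative matrices and $\mathcal F(\hat X)\le\hat X$. Hence the series converges to a fixed point $\tilde X\le\hat X$ of $\mathcal F$. Any nonnegative solution can serve as $\hat X$, so $\tilde X$ is minimal.

We prove the inequalities by induction on the tree. If they hold for the subtrees, then $\psi_T$ is nondecreasing with values in $[0,1]$. They follow for $T$ from (5) by induction on $t$.

Finally, multiply (5) by $W(T)$ and sum over $T$. The sums satisfy (4), and by (H2) this recursion determines $Z_t$ uniquely. ∎

Put

$$\delta_T(k)=\varphi_T(2k+2)-\varphi_T(2k),\qquad \Delta_k=X^{(k+1)}-X^{(k)}=\sum_T\delta_T(k)W(T).$$

**Lemma 2.** *Let $s>0$ and $k\ge1$, and let $T$ have $N$ nodes.*

*(i) If $x\ge1$ and $i$ is an integer with $0\le i\le s\sqrt k/(2x)$, then*
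$$\delta_T(k)\le e\,\delta_T(k+i)+Ne^{-2x^2}.$$

*(ii) If $T$ has height $h$ and $hs\ge2k$, then $\delta_T(k)\le2/k$.*

**Proof.** Pass an integer down the tree as follows. A node holding $t$ replaces it by $t-1$ and tries again, with probability $p_t$. Otherwise it stops at $t$ and hands $t-\varepsilon$ to its children, which proceed independently. By (5), $\varphi_T(t)$ is the probability that all nodes stop at positive integers when the root receives $t$.

Suppose a node $v$ receives $t$. Write its number of retries as $2g_v+b_v$, with $b_v\in\{0,1\}$. The pair $(g,0)$ has probability $s^g(1-p_t)$, and $(g,1)$ has probability $s^gp_t(1-p_{t-1})$. Thus $g_v$ is independent of $b_v$, and

$$\mathbf P(g_v=g)=(1-s)s^g .$$

The law of $b_v$ and the value of $\varepsilon$ at $v$ depend on the integers held only through their parities, which the $g_v$ do not affect. For an even starting value, we may therefore draw all the $b_v$ first, with a law independent of that value. We then draw the $g_v$ independently.

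Let $\Pi_\ell$ be the path from the root to a leaf $\ell$, and let it have $n_\ell$ nodes. If the root receives $2k$, this leaf stops at $2k-2\sum_{v\in\Pi_\ell}g_v-c'_\ell$. The integer $c'_\ell\in[0,2n_\ell-1]$ is determined by the $b_v$. Set

$$c_\ell=\lfloor c'_\ell/2\rfloor\le n_\ell-1,\qquad V_\ell=c_\ell+\sum_{v\in\Pi_\ell}g_v .$$

Then $\varphi_T(2k)=\mathbf P(\max_\ell V_\ell<k)$, and hence $\delta_T(k)=\mathbf P(\max_\ell V_\ell=k)$. It suffices to prove both claims conditionally on the $b_v$.

(i) Order the leaves, and let $\Omega_\ell$ be the event that $\ell$ is the first leaf attaining the maximum. For $j\ge c_\ell$, put

$$f_\ell(j)=\mathbf P(V_\ell=j),\qquad G_\ell(j)=\mathbf P(\Omega_\ell\mid V_\ell=j).$$

Set both equal to zero for $j<c_\ell$. Then $\mathbf P(\max_\ell V_\ell=j)=\sum_\ell f_\ell(j)G_\ell(j)$.

The function $G_\ell$ is nondecreasing. Indeed, given its sum $g$, the vector $(g_v)_{v\in\Pi_\ell}$ is uniform on the nonnegative integer vectors with that sum. Choose $v\in\Pi_\ell$ with probability $(g_v+1)/(g+n_\ell)$ and add one to $g_v$. The result is uniform on the vectors with sum $g+1$. This operation raises $V_\ell$ by one and every other $V_{\ell'}$ by at most one, so it preserves $\Omega_\ell$.

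Suppose $k\ge c_\ell$, and put $g=k-c_\ell$ and $r=g+n_\ell-1\ge k$. Then

$$f_\ell(k)=\binom rg s^g(1-s)^{r-g+1}.$$

If $g\ge sr+x\sqrt r$, Hoeffding's inequality for the binomial distribution gives $f_\ell(k)\le e^{-2x^2}$. Otherwise, for $1\le j\le i$ we have $j\le x\sqrt r$, and

$$\frac{f_\ell(k+j-1)}{f_\ell(k+j)}=\frac{g+j}{s(r+j)}\le1+\frac{x\sqrt r+j}{sr}\le1+\frac{2x}{s\sqrt k}.$$

This gives $f_\ell(k)\le e f_\ell(k+i)$. In every case,

$$f_\ell(k)G_\ell(k)\le e f_\ell(k+i)G_\ell(k+i)+e^{-2x^2}.$$

Summing over the leaves proves (i).

(ii) On a path with $h$ nodes, the number of $v$ with $g_v\ge1$ is binomial with mean $hs$. It is a lower bound for $\max_\ell V_\ell$. By Chebyshev's inequality, it is at most $k$ with probability at most $4/(hs)\le2/k$. ∎

A tree of height $h$ may have exponentially many nodes, and Lemma 2 is too weak for such trees. The next lemma shows that they carry little weight. Its proof counts lattice paths below a barrier by means of the convex envelope, as in [5]. It also uses the classical cycle lemma and Jarník's way of counting the sides of a convex lattice polygon.

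**Lemma 3.** *Let $h\ge2000$ be an integer, and fix the word of a tree with $N\ge h^{12}$ nodes. Among all trees with this word, the proportion of those with height at most $h$ is at most $1/h$.*

**Proof.** *Step 1: coding the trees.* Call $A_0,A_1,C_0$ *opening* letters and $B_0,D_0,D_1$ *flat* letters. The word of a tree obeys three rules:

- The first letter, and each letter following an opening letter, is $A_i$ or $B_0$.
- Each letter following a flat letter is $D_i$ or $C_0$.
- The last letter is flat.

A *code* is a word obeying these rules, with any number of brackets "]" inserted after each flat letter, such that the opening letters and the brackets match like parentheses. Define

$$\sigma(B_0)=B_0,\quad\sigma(A_iT)=A_i\sigma(T)],\quad\sigma(TD_i)=\sigma(T)D_i,\quad\sigma(TC_0T')=\sigma(T)C_0\sigma(T')].$$

This is a bijection from trees to codes, by induction on the length. A code ending in $B_0$ equals $B_0$, since a preceding opening letter would be unmatched. A final $D_i$ can be removed, leaving a code. A final bracket matches a unique opening letter, and the string between them is a code. If that letter is $C_0$, the string before it is also a code. If it is $A_i$, the string before it is empty, since otherwise it would end in an unmatched opening letter.

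Let the word have $P$ opening letters and $Q+1$ flat letters. For $0\le x\le Q$, let $\lambda_x$ count the opening letters before flat letter number $x+1$. Let $\mu_x$ count the brackets attached to the first $x+1$ flat letters. The trees with this word correspond exactly to the integer sequences

$$0\le\mu_0\le\dots\le\mu_Q=P,\qquad\mu_x\le\lambda_x .$$

Represent $\mu$ by a string of length $N-1$: first $\mu_0$ ones, then a zero, then $\mu_1-\mu_0$ ones, then a zero, and so on. Let $\mu(i)$ be the sum of its first $i$ terms, and define $\lambda(i)$ in the same way. Comparing the positions of the zeros shows that the constraints $\mu_x\le\lambda_x$ are equivalent to $\mu(i)\le\lambda(i)$ for all $i$.

*Step 2: consequences of small height.* Call a tree *low* if its height is at most $h$. We may assume that a low tree with our word exists.

The opening letters still unclosed at a flat letter are its ancestors. So a low tree has $\lambda_x-\mu_{x-1}\le h-1$, where $\mu_{-1}=0$. If the first $i$ terms of the string of $\mu$ contain $x$ zeros, then $\mu(i)\ge\mu_{x-1}$ and $\lambda(i)\le\lambda_x$. Every low tree therefore satisfies

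$$0\le\lambda(i)-\mu(i)\le h-1\qquad\text{for all }i.\tag{6}$$

A run of opening letters consists of ancestors of the next flat letter. In a run of flat letters $B_0D_{i_1}D_{i_2}\cdots$, each $D_i$ is an ancestor of the initial $B_0$. Thus all runs have length at most $h$. The string of $\lambda$ is the word without its last letter, with opening letters read as ones and flat letters as zeros. Hence any $h+1$ consecutive terms of this string include both a zero and a one.

*Step 3: a long chord.* Consider the lower convex envelope of the points $(i,\lambda(i))$. Its maximal linear pieces have their endpoints among these points and have distinct slopes in $[0,1]$. So at most $l+1$ pieces have horizontal length $l$. If the longest piece lies over $[i_0,i_0+r]$, then

$$N-1\le\sum_{l=1}^r l(l+1)=\frac{r(r+1)(r+2)}3 .$$

As $N\ge h^{12}$, this gives $N\le r^3$ and $r\ge h^4$.

Divide the trees into classes by fixing $\mu(i)$ for $i\le i_0$ and for $i\ge i_0+r$. Take a class containing a low tree, and put $j=\mu(i_0+r)-\mu(i_0)$ and $\theta=j/r$. By Step 2,

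$$\min(j,r-j)\ge\frac r{h+1}-h\ge\frac r{2h},\qquad\text{so}\qquad\theta(1-\theta)\ge\frac1{4h}.$$

Every string of $j$ ones and $r-j$ zeros has a cyclic shift whose $i$-th partial sum is at most $\theta i$ for all $i$. To obtain it, start after a position where the partial sum minus $\theta i$ is largest. Inserted over $[i_0,i_0+r]$, this shifted string stays below the chord of $\mu$. It therefore stays below the chord of $\lambda$, and so below $\lambda$. Hence the class contains at least $\binom rj/r$ trees.

*Step 4: counting the low trees.* Fill the same interval with independent digits, each equal to one with probability $\theta$. A binomial variable with variance $v$ takes each value with probability at most $v^{-1/2}$. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-2vu^2/\pi^2}$ for $|u|\le\pi$.

The sum of a block of $16h^3$ digits has variance at least $4h^2$. Given the earlier digits, (6) thus holds at the end of the block with probability at most $1/2$. So (6) holds on the whole interval with probability at most $2^{1-r/(16h^3)}$.

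Since $j$ is the most likely number of ones, each string with $j$ ones has probability at least $1/\bigl((r+1)\binom rj\bigr)$. Put $y=r^{1/4}\ge h$. The proportion of low trees in the class is at most

$$r(r+1)\,2^{1-r/(16h^3)}\le4y^8\,2^{-y/16}\le\frac1y\le\frac1h,$$

where we used $y\ge2000$. ∎

**Theorem 1.** *Assume (H1)–(H3). The sequences defined by (3) have the following properties.*

*(i) For all $k$,*
$$0\le X^{(k)}\le Y^{(k)}\le X^{(k+1)}\le\tilde X\le\hat X,\qquad\mathcal R(X^{(k)})\ge0,\quad\mathcal R(Y^{(k)})\ge0,$$
*and $X^{(k)}\to\tilde X$.*

*(ii) The solution of $X'(\tau)=\mathcal R(X(\tau))$, $X(0)=0$, exists for all $\tau\ge0$. With $\tau_k=2k/(\alpha+\beta)$,*
$$\tilde X-X^{(k)}\le2\bigl(\tilde X-X(\tau_k)\bigr)\le2\,e^{-\tau_k(A-\tilde XC)}\,\tilde X\,e^{-\tau_k(D-C\tilde X)}.\tag{7}$$

*(iii) Either $\|\tilde X-X^{(k)}\|=O(q^k)$ for some $q\in(0,1)$, or there are $c_1,c_2>0$, depending on the data, such that*
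$$c_1/k\le\|\tilde X-X^{(k)}\|\le c_2/k\qquad(k\ge1).$$

*(iv) If $\alpha>a$ and $\beta>d$, then for all $k\ge2$,*
$$0\le\frac{\mathcal R(X^{(k)})}{\alpha+d}\le X^{(k+1)}-X^{(k)}\le20\,\frac{(\alpha+d)(\beta+a)}{(\alpha-a)(\beta-d)}\sqrt{\frac{\ln k}{k}}\;\tilde X.\tag{8}$$

**Proof.** (i) The ordering follows from Lemma 1. The same lemma gives $\mathcal F(Z_t)\ge\sum_T\psi_T(t)W(T)\ge Z_t$ for $t\ge1$, so $\mathcal R(Z_t)\ge0$. Also $\mathcal R(Z_0)=B\ge0$. Convergence follows from the proof of (ii).

(ii) The iterates do not depend on $a$ and $d$, so in this part we take $a=\alpha$ and $d=\beta$. Then $p_t=0$, and (5) gives $\varphi_T(t)=1$ whenever $T$ has height at most $t$. Hence $\tilde X-X^{(k)}$ is at most the total weight of the trees of height greater than $2k$.

Attach independent exponential variables of rate $\nu$ to the nodes of $T$. Let $\chi_T(\tau)$ be the probability that their sum along each path from the root to a leaf is at most $\tau$. The function $X(\tau)=\sum_T\chi_T(\tau)W(T)$ is continuous and increases to $\tilde X$. Conditioning on the variable at the root gives

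$$X(\tau)=\int_0^\tau\nu e^{-\nu(\tau-u)}\mathcal F(X(u))\,du .$$

Thus $X(\tau)$ solves the initial value problem.

If $T$ has a path with $2k+1$ nodes, then $1-\chi_T(2k/\nu)$ is at least the probability that a Poisson variable with mean $2k$ is at most $2k$. This probability is at least $1/2$, because an integer Poisson mean is a median [3]. The first inequality in (7) follows.

The matrix $E(\tau)=\tilde X-X(\tau)\ge0$ satisfies

$$E'=-(A-\tilde XC)E-E(D-C\tilde X)-ECE .$$

Both $A-\tilde XC$ and $D-C\tilde X$ are Z-matrices, so the exponentials in (7) are nonnegative. Variation of constants gives the second inequality.

(iii) We first show that $E(\tau)=O(1/\tau)$. Let $U'=(D-CX(\tau))U$ with $U(0)=I$. Then $\det U>0$, and differentiation gives the classical formula

$$\begin{pmatrix}U\\XU\end{pmatrix}=\exp\left(\tau\begin{pmatrix}D&-C\\B&-A\end{pmatrix}\right)\begin{pmatrix}I\\0\end{pmatrix}.$$

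So each entry of $E(\tau)$ is a quotient $f/g$ of exponential polynomials, with $g=\det U$. If $f\not\equiv0$, then as $\tau\to\infty$,

$$f=\tau^{i}e^{\xi\tau}\bigl(f_0(\tau)+o(1)\bigr),\qquad g=\tau^{j}e^{\eta\tau}\bigl(g_0(\tau)+o(1)\bigr).$$

Here $i,j$ are integers, $\xi,\eta$ are real, and $f_0,g_0$ are nonzero trigonometric polynomials with real frequencies.

The mean of $|f_0g_0|^2$ over an interval of length $L$ tends to a positive limit as $L\to\infty$, uniformly in the position of the interval. So for some $L,c>0$, every interval of length $L$ contains a point where $|f_0g_0|\ge c$. At all large such points, $f/g$ lies between two positive multiples of $\tau^{i-j}e^{(\xi-\eta)\tau}$.

Since $f/g\to0$, either $\xi<\eta$, or $\xi=\eta$ and $i-j\le-1$. Thus $f/g=O(1/\tau)$ at these points, and by monotonicity for all large $\tau$. Now (7) gives $E_k:=\tilde X-X^{(k)}=O(1/k)$.

The map $\mathcal G:X^{(k)}\mapsto X^{(k+1)}$ is a polynomial of degree at most four with nonnegative coefficients, and it fixes $\tilde X$. With $J=\mathcal G'(\tilde X)$, this implies

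$$(1-\theta)^3JE\le\tilde X-\mathcal G(\tilde X-E)\le JE\qquad\text{for }0\le E\le\theta\tilde X,\quad0\le\theta\le1.\tag{9}$$

From some index $k_0$ on, the decreasing matrices $E_k$ have the same zero pattern and satisfy $E_k\le\tilde X/2$. Let $\mathcal V$ be the space of matrices vanishing wherever $E_{k_0}$ vanishes. By (9), $JE_{k_0}\le8E_{k_0+1}$, so $J\mathcal V\subseteq\mathcal V$.

If $\mathcal V=\{0\}$, or if $J$ has spectral radius less than one on $\mathcal V$, then $E_{k+1}\le JE_k$ gives the first alternative. Otherwise the Perron–Frobenius theorem gives $V\ne0$ with $0\le V\le E_{k_0}$ and $JV\ge V$. By (9) and the monotonicity of $\mathcal G$, we have $E_k\ge\theta_kV$, where

$$\theta_{k_0}=1/2,\qquad\theta_{k+1}=\theta_k(1-\theta_k)^3 .$$

Since $1/\theta_{k+1}-1/\theta_k\to3$, the second alternative holds.

(iv) We return to the given $a$ and $d$. From (3),

$$\mathcal R(X^{(k)})=(Y^{(k)}-X^{(k)})(\alpha I+L_D)\le(\alpha+d)\Delta_k .$$

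As $\Delta_k\le\tilde X$, we may assume that $(20/s)\sqrt{\ln k/k}<1$. Then $k>277$ and $sk\ge2$. Let $i$ be an integer with $0\le i\le s\sqrt{k/(50\ln k)}$. We divide the trees into three groups.

- If the height exceeds $k^2$, Lemma 2(ii) gives $\delta_T(k)\le2/k$.
- If the height is at most $k^2$ and there are fewer than $k^{24}$ nodes, Lemma 2(i) with $x^2=12.5\ln k$ gives $\delta_T(k)\le e\,\delta_T(k+i)+1/k$.
- The remaining trees have total weight at most $\tilde X/k^2$, by Lemma 3 with $h=k^2$ applied to each word.

Summing over the trees, we obtain

$$\Delta_k\le e\,\Delta_{k+i}+\frac3k\tilde X\qquad\text{for }0\le i\le s\sqrt{\frac{k}{50\ln k}}.\tag{10}$$

Average (10) over these $i$ and use $\sum_i\Delta_{k+i}\le\tilde X$. Since $e\sqrt{50}<19.3$ and $k>277$,

$$\Delta_k\le\left(\frac{e\sqrt{50}}s\sqrt{\frac{\ln k}k}+\frac3k\right)\tilde X\le\frac{20}s\sqrt{\frac{\ln k}k}\,\tilde X .$$

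This is (8). ∎

The order in (8) cannot be improved. When $\alpha=\beta$, the iteration in the next theorem is exactly (2).

**Theorem 2.** *Fix $\alpha>a>0$ and $\beta>d>0$. There is $c>0$ such that, for every sufficiently large $k$, some equation (1) has the following properties. The matrix $K$ is a nonsingular M-matrix, $A$ is upper triangular, and $D$ is diagonal. Assumptions (H1)–(H3) hold with $L_A=aI$ and $L_D=D$, and*

$$\mathcal R(X^{(k)})_{1n}\ge c\sqrt{\frac{\ln k}k}\,\tilde X_{1n}>0 .$$

**Proof.** All constants below depend only on $a,d,\alpha,\beta$.

*Step 1: the equation.* Put $n=\lfloor k^{1/8}\rfloor$ and $d_j=jd/n$ for $1\le j\le n$. Define

$$\pi_j(t)=\frac{a+d_j}{\alpha+d_j}\quad(t\text{ odd}),\qquad\pi_j(t)=\frac{a+d_j}{\beta+a}\quad(t\text{ even}).$$

These numbers lie in a fixed compact subinterval of $(0,1)$. Hence

$$\bar\pi_j=\pi_j(1)+\pi_j(2),\qquad\sigma_j^2=\sum_{t=1}^2\pi_j(t)(1-\pi_j(t))$$

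lie between positive constants. Let $\Phi$ be the standard normal distribution function, and define $y$ by $\Phi(-y)=1/n$. Then $y\sim\frac12\sqrt{\ln k}$. Set

$$m_i=\lfloor k\bar\pi_i-y\sigma_i\sqrt k\rfloor .$$

Index the rows of $X$ by pairs $(i,l)$ with $1\le i\le n$ and $1\le l\le m_i$, ordered by increasing $i$ and then decreasing $l$. Take $A=aI-U_A$ and $D=\operatorname{diag}(d_j)$. The nonzero entries of $U_A$, $B$ and $C$ equal one, and their positions are

$$U_A:\ ((i,l),(i,l-1)),\ l\ge2;\qquad B:\ ((i,1),i);\qquad C:\ (j,(j+1,m_{j+1})),\ j<n .$$

The graph of $K$ is a single directed path. So $K$ is permutation similar to a triangular Z-matrix with positive diagonal, and it is a nonsingular M-matrix.

Write $x(i,l,j)$ for the entry in row $(i,l)$ and column $j$, and put $x(i,0,j)=0$. If the entries with $i>j$ are zero, (1) reduces to

$$(a+d_j)x(i,l,j)=x(i,l-1,j)+\sum_{u=i}^{j-1}x(i,l,u)\,x(u+1,m_{u+1},j)+\mathbf 1_{\{l=1,\ i=j\}}\tag{11}$$

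for $i\le j$. This determines positive entries recursively, so (H3) holds. The minimal solution then also vanishes for $i>j$, and so it is given by (11).

We claim that

$$x(i,l-1,j)\le(a+d_i)\,x(i,l,j).\tag{12}$$

This is immediate if $l=1$ or $j=i$. Otherwise, compare (11) for $l-1$ and for $l$ term by term, using induction on $j-i$ and on $l$.

*Step 2: a particle system.* In half-step $t$, each entry of column $j$ is replaced by a convex combination. Its old value has weight $1-\pi_j(t)$. The right side of (11), evaluated at $Z_{t-1}$ and divided by $a+d_j$, has weight $\pi_j(t)$.

Consider particles of types $(i,l,j)$, evolving independently through rounds $t,t-1,\dots,1$. In round $t'$ a particle is active with probability $\pi_j(t')$, and otherwise it is unchanged. An active particle chooses a term on the right of (11) with probability proportional to its value at $\tilde X$. It is replaced by particles of the types occurring in that term, and it dies if it chooses the constant term.

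By the recursion just described, $z_t=(Z_t)_{1n}/\tilde X_{1n}$ is the probability that the population started from $(1,m_1,n)$ dies out within these $t$ rounds.

A particle of type $(i,l,i)$ dies at its $l$-th activation. By (12), an active particle with $i<j$ splits with probability at least

$$\frac{d_j-d_i}{a+d_j}\ge\frac d{n\nu}.$$

After exactly $n-1$ splits, no particle with $i<j$ remains. The expected number of rounds needed for this is $O(n^2)$. By Markov's inequality, it happens within $2n^3$ rounds with probability $1-O(1/n)$. Since $m_i>2n^3$, the population after these $2n^3$ rounds then consists of particles

$$(i,l_i,i),\qquad m_i-2n^3\le l_i\le m_i,\qquad 1\le i\le n .$$

*Step 3: the extinction time.* Put $w=\lfloor s\sqrt{k/(100\ln k)}\rfloor$, and run $2\kappa$ rounds with $\kappa\in\{k-w,k\}$. Condition on a population as above. Particle $i$ survives if it has fewer than $l_i$ activations in the remaining $2(\kappa-n^3)$ rounds.

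The Berry–Esseen theorem [7, Chapter XVI] says that the standardized distribution function of a sum of independent Bernoulli variables with total variance $v$ differs from $\Phi$ by $O(v^{-1/2})$. So the survival probability is

$$\Phi\left(-y+\frac{(k-\kappa)\bar\pi_i}{\sigma_i\sqrt k}+O(k^{-1/8})\right)+O(k^{-1/2}).$$

As $y\to\infty$, we have $\Phi(-y+u/y)/\Phi(-y)\to e^u$, uniformly for bounded $u$. The numbers $yw\bar\pi_i/(\sigma_i\sqrt k)$ are bounded, and they are at least some constant $c_0>0$. Uniformly in $i$ and $l_i$, the survival probability is therefore $(1+o(1))/n$ for $\kappa=k$, and at least $(e^{c_0}+o(1))/n$ for $\kappa=k-w$. By independence,

$$z_{2k}=e^{-1}+o(1),\qquad z_{2(k-w)}\le\exp(-e^{c_0})+o(1).$$

Hence there is a constant $c_3>0$ such that $(\Delta_\kappa)_{1n}\ge c_3\tilde X_{1n}/w$ for some $\kappa\in[k-w,k-1]$. For large $k$, inequality (10) applies at this $\kappa$ with $i=k-1-\kappa$. It yields, with a constant $c_4>0$,

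$$(\Delta_{k-1})_{1n}\ge c_4\sqrt{\ln k/k}\;\tilde X_{1n}.$$

*Step 4: the residual.* In column $n$ we have $\pi_n(t)=1-p_t$, and so $\nu(Z_t-Z_{t-1})=(1-p_t)\mathcal R(Z_{t-1})$ there. The right side of (11) is monotone, so also $\mathcal R(Z_t)\ge p_t\mathcal R(Z_{t-1})$ in this column. Consequently, in column $n$,

$$\nu\Delta_{k-1}\le\left(\frac{1-p_1}{p_1p_2}+\frac{1-p_2}{p_2}\right)\mathcal R(X^{(k)})\le\frac1s\,\mathcal R(X^{(k)}).$$

The claim follows with $c=\nu sc_4$. ∎

## 3 Algorithm

Theorem 1(iv) bounds the number of steps of (2) before the computation starts. Let $A$ and $D$ be M-matrices whose diagonals are not both zero, and let (H3) hold.

**Algorithm 1.**

1. Read $A,B,C,D$, a tolerance $tol\in(0,1)$ and a matrix $\bar X\ge\tilde X$, for instance $\bar X=\hat X$.
2. Let $g$ be the largest diagonal entry of $A$ and $D$. Set $\gamma=3g$ and $X=0$.
3. Form $L_A$ and $U_A$, and factor $\gamma I+D$ once.
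4. Apply steps of (2) to $X$ until $\mathcal R(X)\le tol\cdot g\,\bar X$ holds in every entry.

END Algorithm 1

With $a=d=g$ we have $s=1/4$, and (8) gives

$$0\le\mathcal R(X^{(k)})\le320\,g\sqrt{\ln k/k}\;\tilde X .$$

Put $M=(320/tol)^2$. Since $\ln k/k\le1/M$ for $k\ge2M\ln M$, the algorithm stops within $\lceil2M\ln M\rceil$ steps. This number depends on the tolerance alone.

This is a worst-case guarantee for the residual, and we have not optimized its constant. The error for a particular equation is bounded by (7). In that bound, choosing $\gamma=3g$ instead of $\gamma=g$ costs a factor of three in the number of steps.

## 4 Examples

The following examples are computed by hand. Both use (2) with $\gamma=1/2$.

**Example 1.** Let $A=B=C=D=1/2$. Then $\tilde X=1$ and $Z_t=(1+Z_{t-1}^2)/2$, so $1-X^{(k)}\sim1/k$. Thus the second alternative of Theorem 1(iii) occurs.

The dichotomy fails for general quadratic systems with nonnegative coefficients, as is known from [8]. Adjoin the recursion $y_t=(Z_{t-1}+y_{t-1}^2)/2$ with $y_0=0$. Its iterates increase to $1$, and $y_{t+1}\ge y_t$ gives

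$$1-y_t\ge\sqrt{1-Z_t}\sim\sqrt{2/t}.$$

Theorem 1(iii) rules out such behaviour for (3), even when $K$ is reducible.

**Example 2.** Let $m=2k+1$, $n=1$, $C=0$ and $D=1/2$. Take $A=\frac12I-U_A$, where $U_A$ has ones on its first superdiagonal and zeros elsewhere. Let $B$ be the last unit vector. Then $Z_t=U_AZ_{t-1}+B$, all entries of $\tilde X$ equal one, and

$$\mathcal R(X^{(k)})_1=(\tilde X-X^{(k)})_1=1 .$$

The first entry of $\tilde X-X(\tau_k)$ is the probability that a Poisson variable with mean $2k$ is at most $2k$. It tends to $1/2$ as $k\to\infty$, so the factor $2$ in (7) is best possible.

This example also shows that, when $\alpha=a$ and $\beta=d$, the relative residual need not tend to zero uniformly in the dimension. We have not settled whether a bound like (8) holds when exactly one of these two equalities is satisfied. That case includes the smallest admissible $\gamma$ in (2) when the largest diagonal entries of $A$ and $D$ differ. Parts (i)–(iii) of Theorem 1 hold for these shifts as well.
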